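# The Threshold for Asymptotic Normality of $L_p$-Norms of Splines with Random Design

Claude

*Autonomous unpublished manuscript*

We study the $L_p$-norm, $1\le p<\infty$, of the stochastic part of a smoothing spline of order $m\ge2$. The design is a uniform random sample, the errors are i.i.d. with more than $2p$ moments, and the smoothing parameter $\lambda$ tends to zero. Given the design, the $p$th power of the norm obeys the central limit theorem if and only if $n^{2m+2}(\log n)^{2m-4}\lambda\to\infty$. For cubic splines this reads $n^6\lambda\to\infty$. At and below the threshold we identify the limits as Poisson series. Below it they are stable of index $1/p$.

## 1. INTRODUCTION

Let $x_1<\dots<x_n$ be the order statistics of a sample from the uniform distribution on $[0,1]$, and suppose that we observe
$$y_i=g(x_i)+\xi_i,\qquad 1\le i\le n.$$
The errors $\xi_i$ are i.i.d. and independent of the design, with mean zero and positive variance. Fix an integer $m\ge2$. The smoothing spline $g_n$ of order $m$ is the minimizer of
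$$\lambda\int_0^1(v^{(m)}(t))^2dt+\frac1n\sum_{i=1}^n(y_i-v(x_i))^2,\tag{1.1}$$
where $\lambda=\lambda(n)\ge0$ is non-random. The case $m=2$ is the cubic spline, and $\lambda=0$ means natural spline interpolation. We write $\hat g_n$ for the spline fitted to the errors alone, and consider
$$I_n(p)=\int_0^1|\hat g_n(t)+u_n(t)|^p\,dt,\qquad 1\le p<\infty .$$
The shift $u_n$ may depend on the design but not on the errors. The main examples are $u_n=0$ and the bias $u_n=g_n-\hat g_n-g$.

For cubic splines with evenly spaced points, Horváth [8] proved that $I_n(p)$ is asymptotically normal, with explicit norming constants and with a weight function allowed. He replaced the spline by Silverman's kernel [14], under conditions which imply $n^2\lambda\to\infty$. We ask what becomes of this theorem when the points are uniformly distributed instead of evenly spaced. For exactly which $\lambda$ does it hold, and what takes its place when it fails?

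For irregular designs, Nychka [12] proved exponential bounds for the spline weights, Eggermont and LaRiccia [6] obtained uniform error bounds, and Shang and Cheng [13] found the limit laws of likelihood ratio statistics, which are asymptotically quadratic. These results concern the range $n^{2m}\lambda\to\infty$, in which each window of the equivalent kernel holds many points. Anderssen *et al.* [1] studied pointwise stability for nonuniform points. We know of no earlier limit law for $I_n(p)$ with random design when $p\ne2$, or when $n^{2m}\lambda$ stays bounded.

One might expect normality to end where the kernel approximation ends, at $\lambda\asymp n^{-2m}$. In fact it persists well beyond that point, though not as far as interpolation. We use the following conditions:

C1. $\lambda\to0$;

C2. $\sup|u_n|=o_P(1)$ and $n^{1/2}\lambda^{1/(4m)}\sup|u_n|=O_P(1)$;

C3. $E|\xi_1|^\nu<\infty$ for some $\nu>2p$.

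Put
$$\kappa=\frac{2^{m-2}}{(m-1)!\,(m-2)!},\quad a_n=\kappa n(\log n)^{m-2},\quad \Lambda=n^{2m}\lambda,\quad\tau_n=\Lambda a_n^2 .\tag{1.2}$$
Since the design is observed, we condition on it, and indicate this by the subscript $X$. With $\Phi$ the standard normal distribution function, let
$$\Delta_n=\sup_z\Big|P_X\big\{I_n(p)-E_XI_n(p)\le z(\operatorname{var}_XI_n(p))^{1/2}\big\}-\Phi(z)\Big| .$$

**THEOREM 1.** *Let* C1–C3 *hold. Then $\Delta_n\to0$ in probability if and only if $\tau_n\to\infty$.*

The other limits are described by a random spline. Take a Poisson process of rate one on the line. Let $\mathcal H$ be the Hilbert space of functions $w$ that vanish at its points and satisfy $w(0)=\dots=w^{(m-2)}(0)=0$, with norm $\|w^{(m)}\|_2<\infty$. Let $\phi$ be the element of least norm with $\phi^{(m-1)}(0)=(m-1)!$, and put $D=\|\phi^{(m)}\|_2^2$. We shall see that $E\|\phi\|_p<\infty$.

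Now take three independent sequences: the points $\Gamma_1<\Gamma_2<\cdots$ of a Poisson process of rate one on $(0,\infty)$, independent copies $(\phi_k,D_k)$ of $(\phi,D)$, and independent copies $\eta_k$ of $\xi_1-\xi_2$. For $0\le\tau<\infty$ define
$$\omega_k=\Big(\frac{\Gamma_k\,\|\phi_k\|_p}{\Gamma_k^2+2\tau D_k}\Big)^p.\tag{1.3}$$

**THEOREM 2.** *Let* C2 *and* C3 *hold, and let $\tau_n\to\tau\in[0,\infty)$. Then*
$$na_n^{-p}\big(I_n(p)-E_XI_n(p)\big)\xrightarrow{\mathscr D}\sum_{k\ge1}\omega_k\big(|\eta_k|^p-E|\eta_1|^p\big).\tag{1.4}$$
*Moreover, the law of the left side given the design converges in distribution, as a random probability measure, to the law of the right side given $(\omega_k)$. If $p>1$, then also*
$$na_n^{-p}I_n(p)\xrightarrow{\mathscr D}\sum_{k\ge1}\omega_k|\eta_k|^p.\tag{1.5}$$

The point processes $\{\|\phi_k\|_p/\Gamma_k\}$ and $\{E\|\phi\|_p/\Gamma_k\}$ have the same law. Hence $\sum\omega_k^2<\infty$ a.s., and $\sum\omega_k<\infty$ a.s. if $p>1$, so both series converge. For $\tau=0$ they are series of the type studied by LePage *et al.* [10], and they are stable of index $1/p$.

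If $g^{(m)}\in L_2$ and $\lambda=O(n^{-b})$ for some $b>1$, then the bias satisfies C2 (Lemma 7), and both theorems apply to the total error. For example, if $m=p=2$, $g''\in L_2$, C3 holds and $n^6\lambda\to0$, then (1.5) becomes
$$\frac1n\int_0^1(g_n-g)^2dt\xrightarrow{\mathscr D}\frac{\pi}{2}\,\frac{(E|\xi_1-\xi_2|)^2(E\|\phi\|_2)^2}{N^2},$$
where $N$ is standard normal. This differs from the bounded risk that the spectral heuristic of Mallinar *et al.* [11] predicts for interpolation by kernels with power-law spectra.

The threshold is due to the randomness of the design. For evenly spaced points and normal errors the central limit theorem holds whenever $0<\lambda\to0$, as noted at the end of Section 2. In a random design, $m$ nearly coincident points force a large $(m-1)$st derivative, which produces a spike of shape $\phi$. For small $\Lambda$ the penalty limits the spikes to heights of order $\Lambda^{-1/2}$, and normality holds precisely when many of them reach that order. Joshi *et al.* [9] used spikes at close pairs to prove divergence of the risk of a different, nonlinear interpolant.

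## 2. PROOFS

We first make some reductions. We may take $E\xi_1^2=1$ and $\nu\le3p$. We may also take $\lambda>0$, since for fixed $n$ the spline is continuous at $\lambda=0$. Passing to subsequences, we may assume one of the following:

(A) $\Lambda\to\infty$; (B) $\Lambda$ has a finite positive limit; (C) $\Lambda\to0$.

Put $H=\lceil\Lambda^{1/(2m)}\rceil$ in case (A) and $H=1$ otherwise. By C1, $M=\lceil(n+1)/H\rceil\to\infty$. After changing $u_n$ on a set of designs of arbitrarily small probability, we may assume that $\sup|u_n|$ has a non-random bound which is both $o(1)$ and $O(H^{-1/2})$. The letters $c,C$ denote positive constants that do not depend on $n$ or on running indices.

Let $h_k$, $k\in\mathbb Z$, be independent standard exponential variables, called *gaps*. Put $t_j=(h_1+\dots+h_j)/H$ and $L=t_{n+1}$. We realize the design as $x_j=t_j/L$, and the subscript $X$ now means conditioning on all gaps. Let $\mu$ put mass $1/H$ at each of $t_1,\dots,t_n$. After stretching $[0,1]$ to $[0,L]$, the spline $Ty$ of a data vector $y$ minimizes
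$$\varepsilon\int_0^L(v^{(m)})^2dt+\int(y-v)^2d\mu,\qquad \varepsilon=\Lambda H^{-2m}(HL/n)^{2m-1}.\tag{2.1}$$
Its Euler equation is
$$\int(y-Ty)\,w\,d\mu=\varepsilon\int_0^L(Ty)^{(m)}w^{(m)}dt .\tag{2.2}$$
Let $\mathbf 1_j$ be the $j$th unit vector and $G_j=T\mathbf 1_j$. By (2.2), the matrix $(G_j(t_k))$ is a symmetric contraction. With $u$ the stretched shift, put
$$f=\sum_j\xi_jG_j,\qquad F=\int_0^L|f+u|^pdt=LI_n(p).$$

The *cells* are $J_k=(t_{(k-1)H},t_{kH}]\cap(0,L]$, $1\le k\le M$, and $B_k=\{j\le n:t_j\in J_k\}$. Divide $J_1,\dots,J_{M-1}$ into successive *strings* of $2m-1$ cells, ignoring any remainder. A string is *good* if all its cells have lengths in $[1/2,2]$. Uniformly in $H$, the cell lengths have bounded moments of every order, and the strings are good independently with probability at least $c$.

Let $\Omega$ be the event that $n/2\le HL\le2n$ and at least four strings are good. Then $P(\Omega)\to1$, and we redefine $T$ and $u$ to be zero off $\Omega$. On $\Omega$ we have $\varepsilon\asymp1$ in cases (A) and (B), and $\varepsilon\asymp\Lambda$ in case (C).

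Finally, define
$$\|v\|_{(k)}=(1+|J_k|)\sup_{J_k}(|v|+|v'|),\qquad \mathcal E(y)=\int_0^L((Ty)^{(m)})^2dt+\frac1\varepsilon\int_{\{y=0\}}(Ty)^2d\mu .$$
The first quantity dominates the norm of $L_p(J_k)$. Taking $w=Ty$ in (2.2) gives
$$\varepsilon\,\mathcal E(y)\le\int y\,Ty\,d\mu\le\int y^2d\mu.\tag{2.3}$$
If $v$ interpolates $y$, then minimality gives, on $\Omega$,
$$\max\Big\{\mathcal E(y),\ \frac1\varepsilon\int(y-Ty)^2d\mu\Big\}\le\int_0^L(v^{(m)})^2dt.\tag{2.4}$$

Our first lemma replaces the kernel approximation. It rests on the classical cut-off argument for decay of energy, which was used for Lagrange functions by Hangelbroek *et al.* [7], among others.

**LEMMA 1.** *There are functions $W_{kl}$ of the gaps such that, whenever $y$ is supported in $\bigcup_{|r-l|\le m}B_r$,*
$$\|Ty\|_{(k)}\le W_{kl}\,\mathcal E(y)^{1/2}.\tag{2.5}$$
*For each $q>0$ and each set $A$ of at most $3m$ cell indices,*
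$$E\big(W_{kl}^q\mid\text{gaps in }J_r,\ r\in A\big)\le C\Big(1+\sum_{r\in A}|J_r|\Big)^{(m+1)q}e^{-c|k-l|}.\tag{2.6}$$

*Proof.* Put $W_{kl}=0$ off $\Omega$. On $\Omega$, write $v=Ty$ and let $Q(J)$ be the contribution of an interval $J$ to $\mathcal E(y)$. Call $\bigcup_{|r-l|\le m}J_r$ the source.

Let $J=(a,b]$ be a good string disjoint from the source. Each of its cells has $\mu$-mass one, so it contains a point where $v^2\le\varepsilon Q(J)$. Alternate cells give $m$ such points at mutual distances at least $1/2$. Lagrange interpolation at these points and Rolle's theorem yield
$$\max_{r<m}\sup_J|v^{(r)}|\le C\,Q(J)^{1/2}.\tag{2.7}$$

Suppose that $J$ lies to the right of the source. Take a smooth $\chi$ equal to $1$ left of $a$ and to $0$ right of $b$, with derivatives up to order $m$ bounded by $C$. Comparing $v$ with $\chi v$ in (2.1) and using (2.7), we get $Q((a,L])\le CQ(J)$. Thus
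$$Q((b,L])\le\vartheta^2Q((a,L])$$
with a constant $\vartheta<1$. The same argument applies on the left.

Let $\hat J_k=\bigcup_{|r-k|\le r_k}J_r$, where $r_k$ is the least radius for which this union contains four good strings. It meets at most seven good strings, and the source meets at most three. If $N_{kl}$ good strings lie between $J_k$ and $J_l$, then at least $N_{kl}-10$ of them separate $\hat J_k$ from the source. Therefore $Q(\hat J_k)\le C\vartheta^{2N_{kl}}\mathcal E(y)$.

Some good string in $\hat J_k$ avoids the source. Applying (2.7) to it, and then Taylor's formula, we obtain (2.5) with
$$W_{kl}=C|\hat J_k|^{m+1}\vartheta^{N_{kl}}.$$

Under the conditioning in (2.6), all but at most $3m$ strings remain good independently with probability at least $c$. So $r_k1_\Omega$ has an exponential tail, and the conditional mean of $\vartheta^{2qN_{kl}}$ is at most $Ce^{-c|k-l|}$. The lengths of the cells outside $A$ have bounded moments, and (2.6) follows by the Cauchy inequality. ∎

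Next let $H=1$. The *cluster* $K_i=\{i,\dots,i+m-1\}$ has *inner gaps* $h_{i+1},\dots,h_{i+m-1}$, with product $\Pi_i$. All other gaps are called *outer*. The divided difference on $K_i$ has coefficients
$$d_{ij}=\prod_{k\in K_i\setminus\{j\}}(t_j-t_k)^{-1},\qquad j\in K_i,$$
and we put $d_{ij}=0$ for $j\notin K_i$. Define
$$Z_i=\max_j|d_{ij}|,\qquad R_i=1+h_i^{-1/2}+h_{i+m}^{-1/2},\qquad U_i=Z_iR_i .$$
Note that $R_i$ is independent of $Z_i$ and $P(R_i>r)\le Cr^{-2}$. Let $e_{ij}=\operatorname{sgn}d_{ij}$ at the two endpoints of the smallest inner gap, and $e_{ij}=0$ otherwise. These two signs are opposite. We write $\psi(x)=P(Z_i>x)$ and $P^{i,x}=P(\,\cdot\mid Z_i>x)$.

**LEMMA 2.** *As $x\to\infty$,*
$$\psi(x)\sim\kappa x^{-1}(\log x)^{m-2}.\tag{2.8}$$
*Under $P^{i,x}$, the ratio $x/Z_i$ is asymptotically uniform on $(0,1)$. In $P^{i,x}$-probability, the inner gaps tend to zero, $Z_i\Pi_i\to1$, $d_{ij}/Z_i-e_{ij}\to0$, and $U_{i+k}/x\to0$ for each fixed $k\ne0$.*

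*Proof.* The distance $|t_j-t_k|$ is at least the gap adjacent to $t_k$ on the side of $t_j$. Hence $Z_i\le1/\Pi_i$.

With the substitution $h_{i+k}=v^{z_k}$, the density of $\Pi_i$ at $v<1$ is
$$(\log(1/v))^{m-2}\int_{z_1+\dots+z_{m-1}=1}\exp\Big(-\sum_kv^{z_k}\Big)dz_1\cdots dz_{m-2}.$$
As $v\to0$, the integrand converges a.e., with domination, to the indicator of the simplex. So
$$P(\Pi_i<1/x)\sim x^{-1}(\log x)^{m-2}/(m-2)!.$$
Given this event, $x\Pi_i$ is asymptotically uniform, the inner gaps tend to zero, and the smaller of any two is negligible compared with the larger. By symmetry, their ordering is uniform and independent of $\Pi_i$.

It follows that $|d_{ij}|\Pi_i=1+o_P(1)$ if the inner gaps increase as one moves away from $t_j$ in each direction, and $|d_{ij}|\Pi_i=o_P(1)$ otherwise. Such a $j$ exists exactly when the gaps decrease to their minimum and then increase. This holds for $2^{m-2}$ of the $(m-1)!$ orderings, and the admissible $j$ are then the two endpoints of the smallest gap.

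This proves every claim except the last. For $0<k<m$,
$$U_{i+k}\Pi_i\le\frac{h_{i+1}\cdots h_{i+k}}{h_{i+m}\cdots h_{i+m+k-1}}\big(1+h_{i+k}^{-1/2}+h_{i+k+m}^{-1/2}\big)=o_P(1),$$
while $1/\Pi_i=O_P(x)$. Negative $k$ are treated symmetrically. For $|k|\ge m$, the variable $U_{i+k}$ is independent of $Z_i$. ∎

In particular, $n\psi(za_n)\to1/z$ for $z>0$, and $\psi(y)\le Cy^{-1}\log^{m-2}(2+y)$ for all $y>0$.

Put $(s,\beta)=(H^{-1/2},1)$ in cases (A) and (B), and $(s,\beta)=(\Lambda^{-1/2},\psi(\Lambda^{-1/2}))$ in case (C).

**LEMMA 3.** *Let $f_l=\sum_{j\in B_l}\xi_jG_j$. For each $1<q\le\nu$,*
$$E\|f_l\|_{(k)}^q\le Ce^{-c|k-l|}s^q\beta .\tag{2.9}$$

*Proof.* Consider cases (A) and (B), and let $y$ be supported in $B_l$. Write $y^*=H^{-1}\max_r|\sum_{j\le r}y_j|$. Summation by parts gives $\int y\,Ty\,d\mu\le y^*\|Ty\|_{(l)}$. By (2.3) and (2.5),
$$\|Ty\|_{(k)}\le CW_{kl}W_{ll}\,y^*.\tag{2.10}$$
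Now (2.9) follows from (2.6) and the inequalities of Doob and Marcinkiewicz–Zygmund.

In case (C) we use a theorem of de Boor [5], which is the dual form of the $L_2$-stability of B-splines. It states that any data $y$ have an interpolant $v$ with
$$\int(v^{(m)})^2dt\le C\sum_i(t_{i+m}-t_i)\big([t_i,\dots,t_{i+m}]y\big)^2,$$
where $C$ depends only on $m$. For $y=\mathbf 1_j$ the divided difference is $(d_{i+1,j}-d_{ij})/(t_{i+m}-t_i)$, and $t_{i+m}-t_i\ge\max(h_{i+1},h_{i+m})$. Together with (2.3) and (2.4), this gives
$$\mathcal E(\mathbf 1_j)^{1/2}\le C\sum_{i:\,j\in K_i}\min(U_i,\Lambda^{-1/2}),\tag{2.11}$$
where $1\le i\le n-m+1$.

It remains to show that, for $j\in K_i$ and $x\ge2$,
$$E\,W_{kj}^q\min(U_i,x)^q\le Ce^{-c|k-j|}x^q\psi(x).\tag{2.12}$$
Condition on $h_i,\dots,h_{i+m}$ and apply (2.6). The polynomial factor there is at most $C\exp((h_i+\dots+h_{i+m})/2)$. Weighting by this exponential amounts, up to a constant, to doubling these gaps, which decreases $U_i$. So the left side of (2.12) is at most $Ce^{-c|k-j|}E\min(U_i,x)^q$. Since $ER_i<\infty$,
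$$P(U_i>y)=E\psi(y/R_i)\le Cy^{-1}\log^{m-2}(2+y).$$
Integration against $qy^{q-1}$ over $(0,x)$ gives (2.12). ∎

**LEMMA 4.** *Let each $f_l$ be any function determined by the gaps and by $\xi_j$, $j\in B_l$, and let $F=\int_0^L|u+\sum_lf_l|^pdt$. Suppose that (2.9) holds for $q=2p$ and $q=\nu$, with some $s>0$ and $0<\beta\le1$, and that $\sup|u|\le Cs\beta^{1/(2p)}$. Put $b_n^2=Ms^{2p}\beta$. Then*
$$E\operatorname{var}_XF\le Cb_n^2.$$
*If also $M\beta\to\infty$ and $b_n^2/\operatorname{var}_XF=O_P(1)$, then the conditional distribution function of the standardized $F$ tends uniformly to $\Phi$ in probability.*

*Proof.* Let
$$F_{k,r}=\int_{J_k}\Big|u+\sum_{|l-k|\le r}f_l\Big|^pdt\quad(r\ge0),\qquad F_{k,-1}=0,\qquad F^{(r)}=\sum_kF_{k,r}.$$
The bound $|a^p-b^p|\le p|a-b|\max(a,b)^{p-1}$ and the Hölder and Minkowski inequalities give
$$E(F_{k,r}-F_{k,r-1})^2\le Ce^{-cr}s^{2p}\beta,\qquad EF_{k,r}^{\nu/p}\le Cs^\nu\beta .$$
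Given the gaps, the pairs $(F_{k,r},F_{k,r-1})$ are $2r$-dependent in $k$. Hence
$$E\operatorname{var}_X(F^{(r)}-F^{(r-1)})\le C(4r+1)e^{-cr}b_n^2 .$$
Summing square roots proves the first claim, and also $E\operatorname{var}_X(F-F^{(r)})\le Ce^{-cr}b_n^2$.

Consider a sum of centered $2r$-dependent variables $Y_k$ with total variance one. For $2<\gamma\le3$, its Kolmogorov distance from $\Phi$ is at most $C_r\sum E|Y_k|^\gamma$ (Chen and Shao [4, Theorem 2.6]). We apply this conditionally to $F^{(r)}$, with $\gamma=\nu/p$. On any event where $\operatorname{var}_XF^{(r)}\ge cb_n^2$, the bound is $O_P((M\beta)^{1-\gamma/2})=o_P(1)$. Letting $n\to\infty$ and then $r\to\infty$, we get the second claim from Chebyshev's inequality. ∎

We now find the shape of a spike. Collapse $K_i$ to the origin and keep its outer gaps. This gives the Poisson process
$$\{h_{i+m}+\dots+h_{i+m+k}\}_{k\ge0}\cup\{-(h_i+\dots+h_{i-k})\}_{k\ge0},$$
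which is independent of $Z_i$. Let $\phi^{(i)}$ and $D^{(i)}$ be the corresponding $\phi$ and $D$, and put
$$\tilde Z_i=\frac{Z_i}{1+2\Lambda Z_i^2D^{(i)}},\quad\omega^{(i)}=\tilde Z_i^p\|\phi^{(i)}\|_p^p,\quad\eta^{(i)}=\sum_je_{ij}\xi_j,\quad V_i=\sum_{j\in K_i}\xi_jG_j .$$

**LEMMA 5.** *We have $E\|\phi\|_p<\infty$. In case* (C), *let $x=x(n)\to\infty$ with $\Lambda x^2$ bounded, and let $\sqrt n\le i=i(n)\le n-\sqrt n$. Then, under $P^{i,x}$,*
$$\max_YE_X\Big(\|Y+V_i\|_p^p-\|Y\|_p^p-\omega^{(i)}|\eta^{(i)}|^p\Big)^2=o_P(x^{2p}).\tag{2.13}$$
*The maximum is over all $Y=u+\sum_{j\in A}\xi_jG_j$ with $A\cap K_i=\emptyset$.*

*Proof.* All probabilities refer to $P^{i,x}$, and $P^{i,x}(\Omega)\to1$. Apply (2.6) conditionally on the inner gaps. For small $c$, Markov's inequality gives
$$\sum_{k,l}W_{kl}\,e^{c|k-l|}(1+|l-i|)^{-2}=O_P(1).$$
Also $\sum_{l\ne i}(U_l/x)^{1/2}|l-i|^{-2}=o_P(1)$, by Lemma 2 and because $EU_l^{1/2}<\infty$. Thus (2.5) and (2.11) show that, uniformly in $k$,
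$$\begin{aligned}\sum_{j\in K_i}\|G_j\|_{(k)}&\le O_P(x)\,e^{-c|k-i|},\\ \|u\|_{L_p(J_k)}+\sum_{j\notin K_i}\|G_j\|_{(k)}&\le o_P(x)\,(1+|k-i|)^6.\end{aligned}\tag{2.14}$$
On each cell we use Hölder's inequality and the bound
$$\big||a+b|^p-|a|^p-|b|^p\big|\le C\big(|a|^{1/2}|b|^{p-1/2}+|a|^{p-1/2}|b|^{1/2}\big).$$
Summing over $k$, we obtain (2.13) with $\|V_i\|_p^p$ in place of $\omega^{(i)}|\eta^{(i)}|^p$.

We next show that, for $j\in K_i$,
$$\big(G_j(t_i+\cdot)-e_{ij}\tilde Z_i\phi^{(i)}\big)/Z_i\to0\quad\text{locally uniformly, in probability.}\tag{2.15}$$
Move the origin to $t_i$ and number the gaps relative to $i$. The outer gaps then have a fixed law and are independent of the inner ones. By Skorokhod's representation and passage to subsequences, it suffices to treat the following deterministic situation. The outer gaps are fixed, the convergences in probability of Lemma 2 hold as ordinary limits, the $e_{ik}$ are constant, and $\varepsilon Z_i^2$ and $\Lambda Z_i^2$ have a common finite limit $\zeta$.

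Put $v_n=G_j/Z_i$. By (2.11), $\|v_n^{(m)}\|_2$ is bounded, and $|v_n|\le1/Z_i$ at every design point. So every subsequence has a further one that converges to some $v$ on compact sets, weakly in $W_2^m$ and strongly in $C^{m-1}$. For $k\le m-2$,
$$\big|[t_i,\dots,t_{i+k}]v_n\big|\le C/(Z_ih_{i+1}\cdots h_{i+k})\to0,\tag{2.16}$$
since $Z_i\Pi_i\to1$. Hence $v\in\mathcal H$. The divided difference of order $m-1$ gives
$$\alpha:=\frac{v^{(m-1)}(0)}{(m-1)!}=\lim\alpha_n,\qquad\alpha_n=\sum_k\frac{d_{ik}}{Z_i}G_j(t_k).$$

Let $w\in\mathcal H$ have compact support and equal $bt^{m-1}$ near $0$. Write $|d|^2=\sum_kd_{ik}^2$, so that $|d|^2\sim2Z_i^2$. The polynomial of degree $m-1$ with values $d_{ik}/|d|^2$ on the cluster has leading coefficient one. These values are $O(1/Z_i)$, so the estimate in (2.16) shows that the polynomial tends to $t^{m-1}$.

We may therefore alter $w$ near $0$ and near finitely many Poisson points to get $w_n\to w$ in $W_2^m$, with supports in a fixed compact set, such that $w_n(t_k)=bd_{ik}/|d|^2$ for all $k$. Equation (2.2) becomes
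$$b\,\frac{Z_i^2}{|d|^2}\Big(\frac{d_{ij}}{Z_i}-\alpha_n\Big)=\varepsilon Z_i^2\int v_n^{(m)}w_n^{(m)}dt.\tag{2.17}$$

If $b=0$, the integral vanishes for every $n$, so $v$ is orthogonal to $w$ in $\mathcal H$. Such $w$ are dense in $\mathcal H_0=\{w\in\mathcal H:w^{(m-1)}(0)=0\}$. Indeed, by the argument for (2.7), cutting off across distant good strings changes an element of $\mathcal H_0$ arbitrarily little. By Taylor's formula, so does cutting off in a small neighborhood of $0$.

Since $\phi^{(i)}$ spans the orthogonal complement of $\mathcal H_0$, we get $v=\alpha\phi^{(i)}$. Taking $b=1$ in (2.17) now gives $(e_{ij}-\alpha)/2=\zeta\alpha D^{(i)}$. Thus $\alpha=e_{ij}/(1+2\zeta D^{(i)})$, which proves (2.15).

To bound $E\|\phi\|_p$, choose $\lambda$ and $x$ with $\Lambda x^2\to0$. For each $r$, (2.5), (2.11) and (2.15) give
$$\|\phi^{(i)}\|_{L_p(-r,r)}\le CR_i\sum_{j\in K_i}\sum_kW_{kj}+o_P(1).$$
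By (2.6), the main term has bounded mean on the event that the inner gaps are at most one. Fatou's lemma gives $E\|\phi\|_p<\infty$.

Finally, extend $G_j$ by zero outside $[0,L]$. By (2.14), the convergence in (2.15) also holds in $L_p(\mathbb R)$. Hence $E_X(\|V_i\|_p^p-\omega^{(i)}|\eta^{(i)}|^p)^2=o_P(x^{2p})$, which completes the proof. ∎

**LEMMA 6.** *If $\tau_n\to\infty$, then $M\beta\to\infty$ and $Ms^{2p}\beta/\operatorname{var}_XF=O_P(1)$.*

*Proof.* In case (C), $M\beta\ge n\psi(a_n\tau_n^{-1/2})\to\infty$. In the other cases $M\beta=M\to\infty$.

Let $l$ run through the multiples of $3m$ in $[M/4,3M/4]$, and put
$$\sigma_l^2=\operatorname{var}_XE_X\big(F\mid\xi_j,\ j\in B_l\cup\dots\cup B_{l+m-1}\big).$$
By orthogonality, $\operatorname{var}_XF\ge\sum_l\sigma_l^2$. Given $\theta>0$, we shall find $c_\theta>0$ and events $A_l$, determined by the gaps in $J_{l-1},\dots,J_{l+m}$, such that for large $n$
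$$P(A_l)\ge c_\theta\beta,\qquad P(\sigma_l<c_\theta s^p\mid A_l)\le\theta.\tag{2.18}$$

This suffices. The $A_l$ are independent, and the expected number $\ell_n$ of those that occur is at least a constant multiple of $M\beta$. With probability tending to one, more than $3\ell_n/4$ occur. By Markov's inequality, the probability that more than $\ell_n/2$ occur with $\sigma_l<c_\theta s^p$ is at most $2\theta$.

*Case* (C). Take $A_l=\{Z_l>s\}$. By Lemma 5, given $A_l$,
$$\sigma_l=\omega^{(l)}(\operatorname{var}|\eta_1|^p)^{1/2}+o_P(s^p).$$
By Lemma 2, $\omega^{(l)}/s^p$ converges in law to a positive variable. Also $\operatorname{var}|\eta_1|^p>0$, because the support of $\xi_1-\xi_2$ contains zero and another point. This gives (2.18).

*Case* (A). Let $A_l$ be the event that $J_{l-1},J_l,J_{l+1}$ have lengths in $[1/2,2]$. Put
$$S=H^{-1/2}\sum_{j\in B_l}\xi_j,\qquad z=\sum_{j\in B_l}G_j.$$
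Then $\sigma_l\ge\operatorname{cov}_X(|S|,F)$. Since $f-f_l$ is conditionally independent of $S$, (2.9) shows that the cells with $|k-l|>r$ contribute at most $Ce^{-cr}s^p$ to this covariance, in absolute mean.

On the remaining cells, $H^{1/2}f(t)$ is a linear form in the errors whose conditional covariance with $S$ is $z(t)$. Uniformly in $t$, its conditional variance is $O_P(1)$ by (2.9), and its largest coefficient is $O_P(H^{-1/2})$ by (2.10). Lindeberg's theorem and C3 give, uniformly on these cells,
$$s^{-p}\operatorname{cov}_X(|S|,|f(t)+u(t)|^p)=\Theta\big(z(t),b(t),H^{1/2}u(t)\big)+o_P(1).$$
Here $b^2=H\operatorname{var}_Xf-z^2$ and
$$\Theta(z,b,a)=\operatorname{cov}(|N|,|zN+bN'+a|^p),$$
with $N,N'$ independent standard normal variables.

The even part of $y\mapsto E|zy+bN'+a|^p$ is convex, hence nondecreasing in $|y|$, and it is unbounded if $z\ne0$. So the continuous function $\Theta$ is nonnegative, and it is positive when $z\ne0$.

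Write $\langle v,w\rangle=\int vw\,d\mu+\varepsilon\int v^{(m)}w^{(m)}dt$. By (2.2), $\langle z,w\rangle=\int_{J_l}w\,d\mu$. On $A_l\cap\Omega$ there is a bump $w$ equal to one on $J_l$ with $\langle w,w\rangle\le C$. The Cauchy inequality gives
$$\int_{J_l}z\,d\mu=\langle z,z\rangle\ge1/C.$$
Thus $\sup_{J_l}z\ge1/C$, while $\|z\|_{(l)}=O_P(1)$ by (2.10). The integral of $\Theta$ over $J_l$ is therefore bounded away from zero in probability. This bound does not depend on $r$, so a large $r$ gives (2.18).

*Case* (B). For $\delta\le1\le\rho$ take
$$A_l=\{h_{l+1}\le\delta,\ \rho\le h_l\le2\rho,\ \rho\le h_{l+2}\le2\rho\}.$$
We work conditionally on $A_l$, using (2.6), and $C_\rho$ denotes constants independent of $\delta$. By (2.3), $\mathcal E(\mathbf 1_j)\le C$ for all $j$. For $y=\mathbf 1_l-\mathbf 1_{l+1}$, (2.3) gives $\varepsilon\mathcal E(y)\le\delta\|Ty\|_{(l+1)}$. Hence
$$\|G_l-G_{l+1}\|_{(k)}\le C\delta W_{kl}W_{l+1,l}.$$
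Define $\bar f$ and $\bar F$ by replacing both $\xi_l$ and $\xi_{l+1}$ with their average $\bar\xi$. Then $E(F-\bar F)^2\le C_\rho\delta^2$. Also $\sigma_l\ge E_X\xi_l\xi_{l+1}F$.

Let $\Psi(y)=|ay+b|^p$, and let primes denote independent copies. Then $4E\xi_1\xi_2\Psi(\xi_1+\xi_2)$ is the mean of
$$(\xi_1-\xi_1')(\xi_2-\xi_2')\big\{\Psi(\xi_1+\xi_2)-\Psi(\xi_1+\xi_2')-\Psi(\xi_1'+\xi_2)+\Psi(\xi_1'+\xi_2')\big\},$$
which is nonnegative by convexity. So every $t$ contributes nonnegatively to $E_X\xi_l\xi_{l+1}\bar F$. If $a\ne0=b$, the displayed expression is positive when $\xi_1,\xi_2>0>\xi_1',\xi_2'$. Hence $c_0=E\xi_l\xi_{l+1}|\bar\xi|^p>0$.

Now let $y=\mathbf 1_l+\mathbf 1_{l+1}$. Using a bump of width of order $\rho$ in (2.4), we get $\sum_k(y_k-Ty(t_k))^2\le C\rho^{1-2m}$ on $\Omega$. By symmetry of $(G_j(t_k))$,
$$f(t_l)+f(t_{l+1})=\sum_kTy(t_k)\xi_k.$$
Together with the derivative bound in (2.5), this gives, for $0\le t\le\gamma\le1$,
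$$\big(E|(\bar f+u)(t_l-t)-\bar\xi|^{2p}\big)^{1/(2p)}\le C\rho^{1/2-m}+C_\rho(\gamma+\delta)+o(1).$$
Choose $\rho$ large, then $\gamma$ small, and then $\delta$ small. With probability at least $1-\theta$, the interval $[t_l-\gamma,t_l]$ contributes at least $3c_0\gamma/4$ to $E_X\xi_l\xi_{l+1}\bar F$, while $|E_X\xi_l\xi_{l+1}(F-\bar F)|\le c_0\gamma/4$. On this event $\sigma_l\ge c_0\gamma/2$, and (2.18) follows. ∎

*Proof of Theorem 2.* We are in case (C), and $L/n\to1$ in probability. Fix $0<\delta<1$ and let
$$\mathcal J=\{1\le i\le n-m+1:Z_i>\delta a_n\}.$$
Its expected size tends to $1/\delta$. With probability tending to one it contains no index within $\sqrt n$ of either end. A union bound therefore lets us apply Lemmas 2 and 5, with $x=\delta a_n$, to all $i\in\mathcal J$ at once.

In particular, the clusters $K_i$, $i\in\mathcal J$, are disjoint with probability tending to one. Their $\eta^{(i)}$ are then conditionally independent copies of $\eta_1$. Removing these clusters one at a time by (2.13), we obtain
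$$E_X\Big(F-F_\delta-\sum_{i\in\mathcal J}\omega^{(i)}|\eta^{(i)}|^p\Big)^2=o_P(a_n^{2p}),\tag{2.19}$$
where $F_\delta$ is $F$ with the errors in these clusters set to zero.

We next show that, as point processes,
$$\{(a_n/Z_i,\|\phi^{(i)}\|_p,D^{(i)}):i\in\mathcal J\}\xrightarrow{\mathscr D}\{(\Gamma_k,\|\phi_k\|_p,D_k):\Gamma_k<1/\delta\}.\tag{2.20}$$
The mark $(\|\phi^{(i)}\|_p,D^{(i)})$ can be approximated in probability by a function of finitely many outer gaps. The approximation error is independent of $Z_i$, so by a union bound it suffices to treat such marks.

The triples then form a stationary sequence with a fixed range of dependence, and each mark is independent of its own $Z_i$. By Lemma 2,
$$nP(a_n/Z_i<z)\to z,\qquad nP(Z_i>\delta a_n,\ Z_{i+k}>\delta a_n)\to0\quad(k\ne0).$$
Thus the Chen–Stein quantities of Arratia *et al.* [2, Theorem 2] satisfy $b_1\to0$, $b_2\to0$ and $b_3=0$. By that theorem, the counts in disjoint sets are asymptotically independent Poisson variables, which is (2.20). By (1.2) and (1.3), it follows that
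$$\{a_n^{-p}\omega^{(i)}:i\in\mathcal J\}\xrightarrow{\mathscr D}\{\omega_k:\Gamma_k<1/\delta\}.\tag{2.21}$$

It remains to bound $F_\delta$. Put $\theta=\delta^{1/4}$, and let $\Omega_\delta$ be the event that $U_i\le\theta a_n$ for all $1\le i\le n-m+1$ outside $\mathcal J$. For large $n$,
$$P(\Omega_\delta^c)\le nP(R_1>\theta/\delta,\ Z_1R_1>\theta a_n)\le C\theta^{-1}E(R_1;R_1>\theta/\delta)\le C\delta^{1/2}.$$
Consider the summands $\xi_jG_j$ retained in $F_\delta$, multiplied by $1_{\Omega_\delta}$. By (2.11) and (2.12), they satisfy (2.9) with $s=\theta a_n$ and $\beta=\psi(s)\le C/(\theta n)$. Lemma 4 gives
$$E1_{\Omega_\delta}\operatorname{var}_XF_\delta\le C\theta^{2p-1}a_n^{2p}.\tag{2.22}$$
If $p>1$, then (2.9) with $q=p$ also gives
$$E1_{\Omega_\delta}F_\delta\le C\theta^{p-1}a_n^p+Cn,\tag{2.23}$$
and $n=o(a_n^p)$.

By (2.19) and (2.22), the conditional laws of
$$a_n^{-p}(F-E_XF)\qquad\text{and}\qquad a_n^{-p}\sum_{i\in\mathcal J}\omega^{(i)}\big(|\eta^{(i)}|^p-E|\eta_1|^p\big)$$
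have Lévy distance tending to zero in probability, as $n\to\infty$ and then $\delta\to0$. For fixed $\delta$, (2.21) shows that the second law converges in distribution to the conditional law of the series (1.4) restricted to $\Gamma_k<1/\delta$. Since $\sum\omega_k^2<\infty$, the restriction can be removed as $\delta\to0$.

The usual approximation theorem (Billingsley [3, Theorem 3.2]) now gives the convergence of the conditional laws, and hence (1.4). The same argument with (2.23) in place of (2.22) gives (1.5). ∎

*Proof of Theorem 1.* If $\tau_n\to\infty$, apply Lemmas 3, 4 and 6.

Otherwise $\tau_n\to\tau<\infty$ along a subsequence. Suppose that $\Delta_n\to0$ in probability. The normal laws, including the degenerate ones, form a weakly closed set. By Theorem 2, the series (1.4) is therefore a.s. normal given $(\omega_k)$. Since $\omega_1>0$, Cramér's decomposition theorem implies that $|\eta_1|^p$ is normal or constant. This is impossible, because it is nonnegative and has positive variance. ∎

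We finish with the two supplementary claims of Section 1.

**LEMMA 7.** *If $g^{(m)}\in L_2$ and $\lambda=O(n^{-b})$ with $b>1$, then the bias satisfies* C2.

*Proof.* Let $u$ be the stretched bias. Comparing the spline of the noiseless data with the stretched $g$ in (2.1), we get, on $\Omega$,
$$\int_0^L(u^{(m)})^2dt+\frac1\varepsilon\int u^2d\mu\le CM^{1-2m}.$$
As in Lemma 1, (2.7) and Taylor's formula give $\sup|u|\le CM^{1/2-m}\max_kW_{kk}$. This bound persists as $\lambda\downarrow0$. By (2.6), the maximum is $O_P(M^\delta)$ for every $\delta>0$. Since $M\ge c\min(n,\lambda^{-1/(2m)})$, a small $\delta$ gives
$$H^{1/2}\sup|u|=O_P(n^{1/2}M^{\delta-m})=o_P(1).\qquad∎$$

*Remark.* For evenly spaced points, take $h_k\equiv1$. Then $W_{kl}\le Ce^{-c|k-l|}$. If $\Lambda$ is bounded, (2.4) gives $\mathcal E(\mathbf 1_j)\le C$, so (2.9) holds with $s=\beta=1$. With normal errors, the argument for case (A) of Lemma 6 needs no normal approximation and applies also when $H=1$. Under C2, Lemma 4 then gives the central limit theorem for every sequence $0<\lambda\to0$.
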